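# THE HIGHER SPECTRAL GAPS OF THE KNAPSACK MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the lazy random walk on the $n$-dimensional cube has $n$ gaps, each of length $1/n$. We ask how many of them survive in the knapsack Markov chain. If any $\alpha n$ items fit into the knapsack, where $1/2<\alpha<1$, then the first $(\frac12-\sqrt{\alpha(1-\alpha)}-o(1))n$ gaps survive, and this constant is best possible. For knapsacks whose largest weight is comparable to the average weight, and whose capacity lies between $\frac12+\delta$ and $1-\delta$ times the total weight, we find where the gaps first close. They do so in a window of order $n^{1/3}$, with a limiting profile that is given by Airy functions and does not depend on the weights.

## 1. Introduction and Results

Given weights $a\in(0,\infty)^n$ and a capacity $0\le b\le\sum a_i$, the admissible packings of a knapsack form the set
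$$X(a,b)=\{x\in\Omega: a\cdot x\le b\},\qquad \Omega=\{0,1\}^n .$$
This is a *down-set*, that is, it is closed under removing items. On any nonempty down-set $X$ consider the Markov chain with $Q(x,x')=1/(2n)$ whenever $x,x'\in X$ differ in exactly one coordinate, the remaining mass being put on $Q(x,x)$. For $X=X(a,b)$ this is the knapsack Markov chain. We denote the eigenvalues of $Id-Q$ by
$$0=\lambda_0<\lambda_1\le\dots\le\lambda_{|X|-1}.$$

On the whole cube these are the numbers $j/n$, with multiplicities $\binom nj$. Put $N_j=\sum_{i\le j}\binom ni$ and $N_{-1}=0$. For general $X$ we call the $\lambda_m$ with $N_{j-1}\le m<N_j$ the *$j$-th block*, and
$$\Delta_j=\lambda_{N_j}-\lambda_{N_j-1}$$
the *$j$-th gap*. Thus $\Delta_0=\lambda_1$ is the usual spectral gap, and on the cube every gap equals $1/n$.

Löwe and Meise [11] studied knapsacks into which any $\alpha n$ items fit, for some $\alpha>1/2$. They proved $\lambda_1\ge\kappa/(n\log n)$ and conjectured the order $1/n$. Mathieu [12] confirmed this, also for the log-Sobolev constant. Morris and Sinclair [14] proved rapid mixing for all knapsacks. For general down-sets, following Ding and Mossel [8], Fei and Ferreira Pinto [9] obtained
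$$n\lambda_1\ge 1-\sqrt{1-2^{-n}|X|},$$
and Chen [5] showed that the mixing time at constant density is $O(n\log n)$. So the lowest gap of the cube survives in a large knapsack. These results do not detect any $\Delta_j$ with $j\ge1$. Our question is how many gaps survive, and how they disappear.

The answer is governed by
$$\Lambda=\sup_{\theta\ge0}\Big[\theta b-\frac12\sum_{i=1}^n\Big(\theta a_i+\sqrt{1+\theta^2a_i^2}-1\Big)\Big]\in\Big[0,\frac n2\Big].\tag{1}$$

**Theorem 1.1.** *Let $n\ge2$ and let $X$ be a down-set containing $X(a,b)$. If $0\le j\le\Lambda-2\sqrt{n\log n}$, then $|X|\ge N_j$, and every $\lambda_m$ in the $j$-th block satisfies*
$$\Big|\lambda_m-\frac jn\Big|\le4\exp\Big(-\frac{(\Lambda-j)^2}{2n}\Big).$$

For $a=(1,\dots,1)$ and $b=\alpha n$ with $1/2<\alpha<1$, the supremum in (1) is attained when $\theta/\sqrt{1+\theta^2}=2\alpha-1$. It equals $\tau(\alpha)n$, where
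$$\tau(\alpha)=\tfrac12-\sqrt{\alpha(1-\alpha)} .$$
This gives the following statement under the assumption of [11].

**Corollary 1.2.** *Let $1/2<\alpha<1$ and suppose that every packing of at most $\alpha n$ items is admissible. Then $|n\Delta_j-1|\le8/n$ for all $0\le j\le\tau(\alpha)n-2\sqrt{n\log n}-1$.*

To show that $\Lambda$ is the true threshold of an individual knapsack we need some regularity.

**Assumption 1.3.** *For each $n$ we have $X=X(a,b)$, and there is $\delta>0$, independent of $n$, such that*
$$\delta\max_i a_i\le\frac1n\sum_i a_i\qquad\text{and}\qquad\frac12+\delta\le\frac b{\sum_i a_i}\le1-\delta .$$

Then (1) has a unique maximiser $\theta$, and
$$W=\Big(\frac14\sum_{i=1}^n\frac{\theta^2a_i^2}{\sqrt{1+\theta^2a_i^2}}\Big)^{1/3}$$
is of order $n^{1/3}$. Let $\mathrm{Ai},\mathrm{Bi}$ be the Airy functions and let $-u_*=-2.338\ldots$ be the largest zero of $\mathrm{Ai}$. On $(-u_*,\infty)$ the ratio $\mathrm{Bi}/\mathrm{Ai}$ increases strictly from $-\infty$ to $\infty$. For $u<u_*$ define $\Phi(u)\in(0,1)$ by
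$$\cot\big(\pi\Phi(u)\big)=\frac{\mathrm{Bi}(-u)}{\mathrm{Ai}(-u)} .$$
Put $\Phi(-\infty)=0$, and $\Phi(u)=1$ for $u\ge u_*$. Our main result is the following.

**Theorem 1.4.** *Under Assumption 1.3, let $j=j_n\ge0$ be integers with $(j-\Lambda)/W\to u\in[-\infty,\infty)$. Then the set*
$$\{\,n\lambda_m-j: N_{j-1}\le m<N_j\,\}$$
*converges in the Hausdorff distance to the interval $[0,\Phi(u)]$. In particular,*
$$n\Delta_j\longrightarrow1-\Phi(u).$$

**Remark 1.5.**

1. Each eigenvalue of the cube thus spreads upwards into a band. At $j=\Lambda+o(W)$ the band covers one sixth of the gap, and at $j=\Lambda+u_*W+o(W)$ it covers all of it. We make no claim about $(j-\Lambda)/W\to+\infty$.
2. Equal weights satisfy Assumption 1.3. Hence $\tau(\alpha)$ cannot be increased in Corollary 1.2.
3. For equal weights, the nonzero eigenvalues on functions of $\sum x_i$ are shifted and rescaled zeros of a Krawtchouk polynomial. For zeros of discrete orthogonal polynomials, exponential closeness to the nodes and a transition described by $\mathrm{Ai}$ and $\mathrm{Bi}$ are known from Baik, Kriecherbauer, McLaughlin and Miller [3]. Avni and Samorodnitsky [1] use the same symmetry to describe the adjacency spectrum of a Hamming ball. A general knapsack has no such one-dimensional reduction.
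4. The function $\tau$ is familiar from the linear programming bound for codes [13], from Dirichlet eigenvalues of Hamming balls [10], and from the uncertainty principle on the cube [15].

Both theorems are proved in Section 2. One proposition, which concerns only the walk on the whole cube, is proved in the Appendix.

## 2. Proofs

Theorem 1.1 rests on the monotone coupling used in [11, Lemma 2.1], which we turn into a comparison of semigroups in operator norm. For Theorem 1.4 we first use a Hardy inequality to replace the boundary of the knapsack by a potential on the cube. We then count the eigenvalues that this potential pushes across a given level. Ground state transforms, IMS localisation and the Birman–Schwinger principle are borrowed from the theory of Schrödinger operators [6, 16].

We work in $\ell^2(\Omega)$ with counting measure. Let $H=n(Id-Q)$, so that $\langle f,Hf\rangle=\frac12\sum(f(x)-f(x'))^2$, summed over the edges of $X$. Let $H_0$ be the same operator for the whole cube. Its eigenvalues are $0,1,\dots,n$. Write $P_t=e^{-tH_0}$ and $U=\Omega\setminus X$.

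**Lemma 2.1.** *For every nonempty down-set $X$ and $t>0$,*
$$\|(e^{-tH}\oplus0)-P_t\|\le(2+nt)\max_{0\le s\le t}\|P_s1_UP_{t-s}\| .$$

*Proof.* Let $Y_t$ be the walk on $\Omega$ that replaces each coordinate by a fair bit at rate one. Let $Y'_t$ start at the same point of $X$ and use the same updates, ignoring those that leave $X$. The two semigroups are $P_t$ and $e^{-tH}$. We have $Y'_t\le Y_t$ coordinatewise, and the walks agree before the time $T$ at which $Y$ hits $U$.

Subtract from both semigroups the symmetric kernel $\mathbb P_x(Y_t=x',\,T>t)$. This leaves the symmetric nonnegative matrices
$$Rf(x)=\mathbb E_x[f(Y_t);T\le t],\qquad R'f(x)=1_X(x)\,\mathbb E_x[f(Y'_t);T\le t].$$
If $f$ is nonnegative and increasing, then so is $Rf$, and $R'f\le Rf$. By induction $R'^k1\le R^k1$. A symmetric nonnegative matrix $M$ has norm $\lim_k\langle1,M^k1\rangle^{1/k}$. Hence $\|R'\|\le\|R\|$, and the norm to be estimated is at most $2\|R\|$.

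If $T\le t$, then $Y$ starts in $U$ or jumps to a point of $U$ by time $t$. With $A$ the adjacency matrix of the cube, this gives entrywise
$$R\le1_UP_t+\frac12\int_0^tP_sA1_UP_{t-s}\,ds .$$
Since $A$ commutes with $P_s$ and has norm $n$, the lemma follows. □

*Proof of Theorem 1.1.* Let $0\le s\le1$ and $\theta\ge0$. Since $1_U\le e^{2s\theta(a\cdot x-b)}$,
$$\|1_UP_s\|^2\le\|P_se^{2s\theta(a\cdot x-b)}P_s\|=e^{-2s\theta b}\prod_ie^{\,v_i-s+r_i},$$
where $v_i=s\theta a_i$ and $r_i\ge0$ solves $\cosh r_i=\cosh s\cosh v_i$. Indeed, the $i$-th tensor factor is $e^{v_i-s}$ times a positive definite matrix of determinant $1$ and trace $2\cosh s\cosh v_i$.

The function $z\mapsto\cosh\sqrt z$ is convex, so $\cosh r_i\ge\cosh v_i+(r_i^2-v_i^2)\frac{\sinh v_i}{2v_i}$. Therefore
$$r_i^2-v_i^2\le2(\cosh s-1)\,v_i\coth v_i\le(s^2+s^4)(1+v_i),$$
which gives $r_i\le\sqrt{s^2+v_i^2}+s^2$. Optimising over $\theta$ we obtain
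$$\|1_UP_s\|\le e^{-s\Lambda+ns^2/2}.$$

Put $d=\Lambda-j\in[2,n/2]$ and $t=d/n$. By Lemma 2.1 the two semigroups differ by at most $(2+d)e^{-t\Lambda+nt^2/2}$. For $m$ in the $j$-th block, Weyl's inequality now yields
$$|e^{-t(n\lambda_m-j)}-1|\le2d\,e^{-d^2/(2n)}\le\frac1n\le\frac12 ,$$
where the exponential on the left is read as $0$ if $m\ge|X|$. So $m<|X|$. Taking logarithms gives $t|n\lambda_m-j|\le4d\,e^{-d^2/(2n)}$, as claimed. □

From now on Assumption 1.3 is in force, $n$ is large, and $c,C$ are positive constants independent of $n$. With $\rho_i=\sqrt{1+\theta^2a_i^2}$, the maximiser in (1) solves
$$\sum\theta a_i^2/\rho_i=2b-\sum a_i.\tag{2}$$
Using $\rho_i\ge1$ and $a_i(1-\theta a_i/\rho_i)\le1/(2\theta)$, we get $2\delta\le\theta\max a_i\le1/(4\delta^2)$. We rescale $a$ and $b$ so that $\theta=1$. Then $a_*:=\max a_i\le C$, and the set $I=\{i:a_i\ge\delta^2\}$ has at least $\delta n/2$ elements. In particular $W^3$ and $\Lambda=\frac12\sum(1-1/\rho_i)$ are of order $n$.

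Put
$$y_i=\tfrac12(1+a_i/\rho_i),\qquad\ell_i=a_i(x_i-y_i),\qquad\ell=\sum\ell_i,\qquad Z=\ell/W.$$
Then $\ell=a\cdot x-b$ by (2), and $y_i(1-y_i)=1/(4\rho_i^2)\ge c$. On the $i$-th coordinate consider the orthonormal basis
$$G_i=(\sqrt{1-y_i},\sqrt{y_i}),\qquad G_i^\perp=(\sqrt{y_i},-\sqrt{1-y_i}).$$
Let $k_i$ be $\rho_i$ times the projection onto $G_i^\perp$. Put $K=\sum k_i$ and $K_I=\sum_{i\in I}k_i$. Diagonalising a $2\times2$ matrix for each coordinate gives
$$H_0=\Lambda+\ell+K,\qquad K\ge0.\tag{3}$$
The positive function $G=\bigotimes G_i$ satisfies $KG=0$. Adding item $i$ multiplies it by $g_i=a_i+\rho_i>1$.

Write $s=-\ell$ for the free capacity. For a real function $f=Gh$ on $X$, the ground state transform gives
$$q(f):=\langle f,(H-E)f\rangle=\mathcal D(h)+\sum_X(\beta-s+\Lambda-E)f^2.\tag{4}$$
Here $\mathcal D(h)=\sum m_e(h(x)-h(x'))^2$ is summed over the edges $e=\{x,x'\}$ of $X$, with $m_e=\frac12G(x)G(x')$. The boundary term is $\beta(x)=\frac12\sum(g_i-1)$, summed over the items that are missing from $x$ and do not fit. Note that $\beta\ge0$, and that $\beta=0$ where $s\ge a_*$.

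**Lemma 2.2.** *For every real $f=Gh$ on $X$,*
$$n\sum_X\frac{f^2}{(1+s)^2}\le C\Big(\mathcal D(h)+\sum_X(\beta+1)f^2\Big).$$

*Proof.* Extend $f$ and $h$ by zero. Then $\langle f,K_If\rangle$ is the sum of $m_e(h(x)-h(x'))^2$ over the edges of the cube with direction in $I$. An edge leaving $X$ from $x$ in direction $i\in I$ contributes $\frac12g_if(x)^2\le C(g_i-1)f(x)^2$. Hence
$$\langle f,K_If\rangle\le\mathcal D(h)+C\sum\beta f^2.\tag{5}$$

Let $r=\max(s+a_*,0)+1$ and $\psi=\sqrt r$. We have $k_i(G\psi)=\rho_iG(\psi-\mathbb E_i\psi)$, where $\mathbb E_i$ resamples $x_i$ with mean $y_i$. Under this resampling the increment of $s$ is bounded by $a_*$ and has mean $\ell_i$. For $i\in I$ its second moment is at least $c$. With $Y=\sum_{i\in I}\rho_i\ell_i$, Taylor's formula gives on $X$
$$\frac{K_I(G\psi)}{G\psi}\ge\frac{cn}{r^2}-\frac Y{2r}\ge\frac{cn}{2r^2}-\frac{CY^2}n .$$
The off-diagonal entries of $K_I$ are nonpositive, so $\langle f,K_If\rangle\ge\sum f^2K_I(G\psi)/(G\psi)$. Moreover $\|Yf\|^2\le Cn\langle f,(K_I+1)f\rangle$ by Lemma A.1(a). Together with (5) this proves the lemma. □

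Given a level $E$, let $N(A)$ be the number of eigenvalues of $A$ strictly below $E$. Put $w(\xi)=\min(1,e^{\xi/2})$.

**Lemma 2.3.** *Fix $C_0>0$ and let $E\le\Lambda+C_0W$.*

(a) *For every $\eta>0$ there is a real $v\in C_c^\infty((-\eta,\infty))$ such that $N(H)\ge N(H_0+Wv(Z)^2)$ for large $n$.*

(b) *There are $\varepsilon_n\to0$ such that, with $H_1=H_0-\varepsilon_nWw(Z)^2$, we have $N(H)\le N(H_1+Wv(Z)^2)$ for large $n$ and all real $v\in C_c^\infty((0,\infty))$.*

*Proof.* (a) Choose smooth functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ on $(-\infty,-\eta/2]$ and $\chi_1=0$ on $[0,\infty)$. For $f$ on $\Omega$ put $f_k=\chi_k(Z)f$. Then
$$\sum_k\langle f_k,H_0f_k\rangle-\langle f,H_0f\rangle=\frac12\sum_{\{x,x'\}}f(x)f(x')\sum_k\big(\chi_k(Z(x))-\chi_k(Z(x'))\big)^2 ,$$
where the outer sum on the right runs over the edges of the cube. Let $\Sigma$ be the sum of $f^2$ over $\{-2\eta/3\le Z\le C_0\}$. The right side is at most $CW\Sigma$, because $n/W^2\le CW$. By (3),
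$$\langle f_2,(H_0-E)f_2\rangle\ge W\sum(Z-C_0)f_2^2\ge-CW\Sigma .$$
Finally $f_1$ is supported in $X$, so $q(f_1)\le\langle f_1,(H_0-E)f_1\rangle$. If $v$ is large enough on $[-2\eta/3,C_0]$, we conclude that
$$q(f_1)\le\langle f,(H_0+Wv(Z)^2-E)f\rangle.$$
On a subspace where the right side is negative definite, the map $f\mapsto f_1$ is therefore injective, and $q$ is negative definite on its image. This proves (a).

(b) Let $\gamma\in(0,1)$ be a small constant. Put $\omega=1$ for $s\le a_*$, and
$$\omega=(1+s-a_*)^{-\gamma}e^{-2(s-a_*)/W}\qquad\text{for }s>a_* .$$
For $f=Gh$ on $X$ let $F=(1-\omega)f$, extended by zero. It vanishes at both ends of every edge leaving $X$, so $\langle F,(H_0-E)F\rangle=q(F)$.

Orient each edge of $X$ arbitrarily as $(x,x')$, and set
$$A=n\sum\frac{\omega f^2}{(1+s)^2},\qquad B=\sum\omega f^2,$$
$$\mathcal D_\omega=\sum m_e\,\omega(x)(h(x)-h(x'))^2,\qquad\Xi=\sum m_e\frac{(\omega(x)-\omega(x'))^2}{\omega(x)}h(x')^2.$$
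Along an edge, $\log\omega$ changes by at most $C(\gamma/(1+s)+1/W)$. Hence $\Xi\le C(\gamma^2A+WB)$, with $C$ independent of $\gamma$.

The convexity inequality $((1-\omega)z+z')^2\le(1-\omega)z^2+z'^2/\omega$ gives
$$\mathcal D((1-\omega)h)\le\mathcal D(h)-\mathcal D_\omega+\Xi .$$
Also $\mathcal D(\sqrt\omega h)\le2\mathcal D_\omega+2\Xi$. Lemma 2.2, applied to $\sqrt\omega f$, therefore yields
$$\mathcal D_\omega+\sum\beta f^2\ge cA-\Xi-B.$$
We insert these bounds in (4) and use $\beta F=0$. Fixing $\gamma$ small enough to absorb the term $C\gamma^2A$, we get
$$q(F)-q(f)\le\sum_X\omega f^2\Big(-\frac{cn}{(1+s)^2}+CW+2s\Big).$$

For $s\le\sqrt W$ the bracket is negative. For $s>\sqrt W$ we have $\omega\le CW^{-\gamma/2}e^{-2s/W}\le\frac12$, so the summand is at most $CW^{1-\gamma/2}e^{-s/W}F^2$. With $\varepsilon_n=CW^{-\gamma/2}$ this reads
$$\langle F,(H_1-E)F\rangle\le q(f).$$
As $v(Z)F=0$, we conclude as in (a). □

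It remains to understand these potentials on the cube. Let $\mathcal N(t)$ be the number of eigenvalues of $K/W$ that are at most $t$. This is the number of sets $J\subset\{1,\dots,n\}$ with
$$T_J:=\frac1W\sum_{i\in J}\rho_i\le t.$$
It is zero for $t<0$. For fixed $t\ge0$ such sets have at most $tW$ elements, so $1\le\mathcal N(t)\le e^{o(n)}$. Each of them can be enlarged by one element in at least $n/2$ ways, and each enlarged set arises at most $tW+1$ times. Thus, for fixed $t<t'$ and large $n$,
$$\mathcal N(t')\ge cW^2\mathcal N(t).\tag{6}$$

**Proposition 2.4.** *Let $j$ and $u$ be as in Theorem 1.4. Fix $\varphi\in(0,1)$, put $E=j+\varphi$, and let $S_n(v)=Wv(Z)(H_0-E)^{-1}v(Z)$ for real $v$.*

(a) *The norms $\|S_n(w)\|$ are bounded, and they tend to $0$ if $u=-\infty$.*

*Now let $u$ be finite, $t=u-\Phi^{-1}(\varphi)$ and $\eta>0$.*

(b) *If $v\in C_c^\infty((-\eta,\infty))$, then for large $n$ at most $\mathcal N(t+4\eta)$ eigenvalues of $S_n(v)$ are $\le-1$.*

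(c) *There is $v\in C_c^\infty((0,\infty))$ such that for large $n$ at least $\mathcal N(t-2\eta)$ eigenvalues of $S_n(v)$ are $\le-2$.*

The proof is given in the Appendix.

*Proof of Theorem 1.4.* For $E=j+\varphi$ put $d_j(\varphi)=N_j-N(H)$. The Birman–Schwinger principle says that, if $A$ is self-adjoint and $A-E$ is invertible, then
$$N(A)-N(A+Wv(Z)^2)=\#\{\text{eigenvalues}\le-1\text{ of }Wv(Z)(A-E)^{-1}v(Z)\}.$$

By Proposition 2.4(a), $H_0-r\varepsilon_nWw(Z)^2-E$ is invertible for all $r\in[0,1]$. Hence $N(H_1)=N(H_0)=N_j$. Every $v\in C_c^\infty$ satisfies $|v|\le Cw$, so the resolvent identity also gives
$$Wv(Z)(H_1-E)^{-1}v(Z)=S_n(v)+o(1)$$
in norm. Lemma 2.3 and Proposition 2.4 now show, for large $n$, that $d_j(\varphi)\ge0$, that $d_j(\varphi)=0$ if $u=-\infty$, and that for finite $u$ and every fixed $\eta>0$
$$\mathcal N\big(u-\Phi^{-1}(\varphi)-\eta\big)\le d_j(\varphi)\le\mathcal N\big(u-\Phi^{-1}(\varphi)+\eta\big).\tag{7}$$
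All this holds equally for $j\pm1$, with the same $u$.

Consider first the lower end of the block. If $j\ge1$, then $d_{j-1}(\varphi)\ge0$ means $n\lambda_{N_{j-1}}\ge j-1+\varphi$. As $\varphi<1$ is arbitrary, $n\lambda_{N_{j-1}}\ge j-o(1)$. For $j=0$ this is trivial. For the upper end there are two cases.

*Case a)* $\Phi(u)<1$. For every $\varphi>\Phi(u)$ we eventually have $d_j(\varphi)=0$, that is, $n\lambda_{N_j-1}<j+\varphi$.

*Case b)* $\Phi(u)=1$. For every $\varphi>0$ we eventually have $d_{j+1}(\varphi)\le e^{o(n)}<\binom n{j+1}$, since $cn\le j\le n/2+o(n)$. Hence $n\lambda_{N_j-1}<j+1+\varphi$.

In both cases $n\lambda_{N_j-1}\le j+\Phi(u)+o(1)$.

Finally let $0<\varphi<\varphi'<\Phi(u)$. By (6) and (7), eventually
$$\binom nj>d_j(\varphi)>d_j(\varphi')\ge0 .$$
So some $\lambda_m$ of the $j$-th block has $n\lambda_m-j\in[\varphi,\varphi')$. This proves the Hausdorff convergence. Applying it to $j$ and $j+1$ gives the limit of $n\Delta_j$. □

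## Appendix A. The resolvent of the random walk on the cube

Here we prove Proposition 2.4. Let $\xi$ be the variable in $L^2(\mathbb R)$ and $p=-i\,d/d\xi$. We shall show that the pair $(Z,K/W)$ behaves like $(\xi,p^2+T)$, where $T\ge0$ is a parameter.

Below, $B_i$ denotes an operator acting on the $i$-th coordinate only, and $\langle B_i\rangle=\langle G_i,B_iG_i\rangle$. Since $k_iG_i=0$, we have
$$\langle[k_i,B_i]\rangle=0,\qquad\sum_i\langle[\ell_i,[\ell_i,k_i]]\rangle=-2\sum_i\rho_ia_i^2y_i(1-y_i)=-2W^3.\tag{8}$$

**Lemma A.1.** (a) *If $\|B_i\|\le1$ and $\langle B_i\rangle=0$ for all $i$, then $\|\sum B_if\|\le2\sqrt n\,\|(K+1)^{1/2}f\|$. The same holds for the sum over $I$, with $K_I$ in place of $K$.*

(b) *If $\|B_i\|\le C/n$ for all $i$, and $z$ is fixed with $\operatorname{Re}z>0$, then in norm*
$$\exp\Big(-\frac{zK}W+\sum B_i\Big)=e^{\sum\langle B_i\rangle}e^{-zK/W}+O(1/W).$$

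*Proof.* (a) Let $\pi_i=k_i/\rho_i$, and let $D_i$ send $G_i^\perp$ to $G_i$ and $G_i$ to $0$. Then $B_i=B_i\pi_i+\bar z_iD_i^*$ with $|z_i|\le1$. Put $D=\sum z_iD_i$. Both $\|\sum B_i\pi_if\|$ and $\|Df\|$ are at most $\sum\|\pi_if\|\le\sqrt n\|K^{1/2}f\|$. Since $DD^*-D^*D\le n$, the claim follows. The proof for $I$ is identical.

(b) We may assume $\langle B_i\rangle=0$. With $B=\sum B_i$, Duhamel's formula and (a) bound the error by
$$e^{\|B\|}\int_0^1\|Be^{-rzK/W}\|\,dr\le\frac C{\sqrt n}\int_0^1\sqrt{W/r}\,dr=O(1/W).\qquad\square$$

We say that a sequence of operators $S_n$ on $\ell^2(\Omega)$ is *modelled on* a family $S(T)$, $T\ge0$, of operators on $L^2(\mathbb R)$ if the following holds. For every $\varepsilon>0$ there are finitely many complex functions $v_r,v'_r\in C_c^\infty(\mathbb R)$ and $F_r\in C_0([0,\infty))$ such that, for all large $n$ and all $T\ge0$,
$$\Big\|S_n-\sum_rv_r(Z)F_r(K/W)v'_r(Z)\Big\|\le\varepsilon,\qquad\Big\|S(T)-\sum_rv_r(\xi)F_r(p^2+T)v'_r(\xi)\Big\|\le\varepsilon.\tag{9}$$
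By the Stone–Weierstrass theorem we may take $F_r(\lambda)=e^{-m_r\lambda}$ with positive integers $m_r$. Define
$$\mathcal R(r,r')=\pi\,\mathrm{Ai}(r\vee r')\big(\mathrm{Bi}(r\wedge r')-\cot(\pi\varphi)\,\mathrm{Ai}(r\wedge r')\big).$$

**Lemma A.2.** *Proposition 2.4(a) holds. If $u$ is finite and $v\in C_c^\infty(\mathbb R)$ is real, then $S_n(v)$ is modelled on the operators $S(T)$ with kernels*
$$v(\xi)\,\mathcal R(\xi-u+T,\ \xi'-u+T)\,v(\xi').$$

*Proof.* Let $\kappa_\pm=\frac12(1\pm i\cot\pi\varphi)$. Then $\kappa_++\kappa_-=1$ and $\kappa_+e^{i\pi\varphi}+\kappa_-e^{-i\pi\varphi}=0$. Let $\Gamma_\pm^n$ be the polygonal path from $0$ through $1$ to $1\pm i\pi W$. As the eigenvalues of $H_0$ are integers, the terms from the two far endpoints cancel, and
$$W(H_0-E)^{-1}=\sum_\pm\kappa_\pm\int_{\Gamma^n_\pm}e^{-z(H_0-E)/W}dz .$$
Put $u_n=(E-\Lambda)/W$, $v_z(\xi)=v(\xi)e^{-z\xi/2}$ and $M_n(z)=e^{zZ/2}e^{-z(H_0-\Lambda)/W}e^{zZ/2}$. Then
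$$S_n(v)=\sum_\pm\kappa_\pm\int_{\Gamma^n_\pm}e^{zu_n}\,v_z(Z)M_n(z)v_z(Z)\,dz.\tag{10}$$

By (3) and the Baker–Campbell–Hausdorff formula, for bounded $z$ the $i$-th tensor factor of $M_n(z)$ is the exponential of
$$-\frac{zk_i}W+\frac{z^3}{W^3}\Big(\frac1{12}[k_i,[k_i,\ell_i]]-\frac1{24}[\ell_i,[\ell_i,k_i]]\Big)+O(W^{-4}).$$
Hence $\|M_n(z)\|\le C$ for $z\in[0,1]$. By (8) and Lemma A.1(b), for fixed $z$ with $\operatorname{Re}z>0$,
$$M_n(z)=e^{z^3/12}e^{-zK/W}+o(1).\tag{11}$$

Now let $z=1+i\tau$ with $|\tau|\le\pi W$. Up to unitary factors and a scalar whose modulus does not depend on $\tau$, the operator $M_n(z)$ is the tensor product of the matrices
$$\begin{pmatrix}e^{-\epsilon_i}\cosh\zeta&\sinh\zeta\\ \sinh\zeta&e^{\epsilon_i}\cosh\zeta\end{pmatrix},\qquad\epsilon_i=\frac{a_i}{2W},\quad\zeta=\frac z{2W}.$$
These have determinant $1$. Their norms $e^{r_i(\tau)}$ are therefore determined by their Hilbert–Schmidt norms, which gives
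$$\cosh2r_i(\tau)=\cosh(1/W)\cosh^2\epsilon_i+\cos(\tau/W)\sinh^2\epsilon_i .$$
Since $r_i(0)=O(1/W)$, we get $r_i(0)-r_i(\tau)\ge ca_i^2\tau^2/W^3$. Thus
$$\|M_n(1+i\tau)\|\le Ce^{-c\tau^2}.$$
As $|w_z|\le1$ on the contours, (10) yields $\|S_n(w)\|\le C\int_0^1e^{zu_n}dz+Ce^{u_n}$. This proves Proposition 2.4(a).

For finite $u$, dominated convergence allows us to insert (11) in (10) and to pass to the contours $\Gamma_\pm$ ending at $1\pm i\infty$. For any operator $A\ge0$ we have $\|\partial_ze^{-zA}\|\le1/\operatorname{Re}z$. So we can remove the ends of the contours at a small cost and approximate the rest by Riemann sums, uniformly in $A$. Hence $S_n(v)$ is modelled on
$$S(T)=\sum_\pm\kappa_\pm\int_{\Gamma_\pm}e^{z(u-T)+z^3/12}\,v_z(\xi)e^{-zp^2}v_z(\xi)\,dz .$$

To identify this operator we use three classical facts (see [2, 17]). First, $p^2+\xi$ is diagonalised by the unitary transform with kernel $\mathrm{Ai}(\xi-\lambda)$. Second, for $\operatorname{Re}z>0$,
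$$\int_{\mathbb R}e^{-z\lambda}\mathrm{Ai}(\xi-\lambda)\mathrm{Ai}(\xi'-\lambda)\,d\lambda=\frac1{\sqrt{4\pi z}}\exp\Big(\frac{z^3}{12}-\frac{z(\xi+\xi')}2-\frac{(\xi-\xi')^2}{4z}\Big).$$
Third, for $\pm\operatorname{Im}\mu>0$ the resolvent $(p^2+\xi-\mu)^{-1}$ has the kernel
$$\pi\,\mathrm{Ai}((\xi\vee\xi')-\mu)\,(\mathrm{Bi}\pm i\mathrm{Ai})((\xi\wedge\xi')-\mu).$$

Replace $u-T$ by such a $\mu$ in the integral over $\Gamma_\pm$. By Fubini's theorem and $\int_{\Gamma_\pm}e^{-z(\lambda-\mu)}dz=(\lambda-\mu)^{-1}$, this integral equals $v(p^2+\xi-\mu)^{-1}v$. Let $\mu\to u-T$ and add the two terms with weights $\kappa_\pm$. This gives the stated kernel. □

The next two lemmas transfer positivity and negativity from the model to the cube. The isometry in the first one is a form of Fell's absorption principle, cf. [4].

**Lemma A.3.** *Let self-adjoint $S_n$ be modelled on self-adjoint $S(T)$. If $m\ge0$ and $S(T)\ge-m$ for all $T\ge0$, then $S_n\ge-m-o(1)$.*

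*Proof.* For $q\in\mathbb R$ let $A_q=e^{-iqZ}e^{-K/W}e^{iqZ}$. We claim that for fixed $q,q'$
$$\|A_q-A_{q'}\|\le C|q-q'|,\qquad A_{q'+q}A_{q'-q}=e^{-2q^2}A_{q'}^2+o(1).\tag{12}$$
By (8) and Lemma A.1(a), $\|[K/W,Z]e^{-rK/W}\|\le C/\sqrt r$ for $0<r\le1$. Duhamel's formula gives $\|[e^{-K/W},Z]\|\le C$, which is the first claim. For the second we may conjugate and take $q'=0$. The $i$-th tensor factor of $A_qA_{-q}$ is the exponential of
$$-\frac{2k_i}W+\frac1{W^3}\Big(q^2[\ell_i,[\ell_i,k_i]]+iq[k_i,[\ell_i,k_i]]\Big)+O(W^{-4}),$$
so (8) and Lemma A.1(b) apply.

Consider the $C^*$-algebra of bounded sequences of matrices modulo the sequences tending to $0$ in norm. By (12), the product of any two of the self-adjoint elements $A_q$ is self-adjoint there. So they generate a commutative unital $C^*$-algebra $\mathcal C$.

For a character $\chi$ of $\mathcal C$, the function $\phi(q)=\chi(A_q)\in[0,1]$ is continuous and satisfies $\phi(q'+q)\phi(q'-q)=e^{-2q^2}\phi(q')^2$. If $\phi$ vanishes somewhere, it vanishes identically. Otherwise $\log\phi(q)+q^2$ is affine. Hence
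$$\phi\equiv0\qquad\text{or}\qquad\phi(q)=e^{-(q-q_0)^2-T}\ \text{ with }q_0\in\mathbb R,\ T\ge0.\tag{13}$$

At an arbitrarily small cost in $m$, we may assume that $S_n$ and $S(T)$ equal the sums in (9), with $F_r(\lambda)=e^{-m_r\lambda}$ and with the list of terms closed under taking adjoints. Take a unit vector $\zeta\in L^2(\mathbb R)$ with $\|\xi\zeta\|\le C/L$ whose Fourier transform is supported in $[-L,L]$. Define an isometry $V:\ell^2(\Omega)\to\ell^2(\Omega)\otimes L^2(\mathbb R)$ by
$$(Vf)(x,\xi)=f(x)\,\zeta(\xi-Z(x)).$$
Let $A_p$ be the operator that acts as $A_q$ at frequency $q$, and let $\Pi=1_{[-L,L]}(p)$. Then
$$Ve^{-K/W}=A_pV,\qquad\Pi V=V,\qquad\|v(\xi)V-Vv(Z)\|\le C\|v'\|_\infty/L .$$
Consequently $S_n=V^*\widetilde S_nV+O(1/L)$, where
$$\widetilde S_n=\sum_r\Pi\,v_r(\xi)A_p^{m_r}v'_r(\xi)\,\Pi .$$

It suffices to prove $\widetilde S_n\ge-m-o(1)$ for fixed $L$. The operators $\Pi v_r(\xi)$ and $v'_r(\xi)\Pi$ are compact, and we approximate them by operators of finite rank. Up to an arbitrarily small error, uniform in $n$, this turns $\widetilde S_n$ into a self-adjoint matrix of fixed size. Its entries are sums of integrals $\int g(q)A_q^{m_r}dq$ with $g\in L^1$, and by the first part of (12) they define elements of $\mathcal C$.

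A lower bound for a self-adjoint matrix over $\mathcal C$ can be checked at each character. By (13), and up to the same error, a character gives either $0$ or $\Pi e^{iq_0\xi}S(T)e^{-iq_0\xi}\Pi$. Both are $\ge-m$. A lower bound in the quotient algebra is a lower bound up to $o(1)$ for the sequence, and the lemma follows. □

For $J\subset\{1,\dots,n\}$ let $G_J$ be obtained from $G$ by replacing $G_i$ with $G_i^\perp$ for $i\in J$. These vectors are orthonormal, and $KG_J=WT_JG_J$. Under the product measure $G_J^2$ the variance $\sigma^2$ of $Z$ does not depend on $J$ and is of order $W$. Put
$$\psi_J=(2\pi\sigma^2)^{1/4}\,\psi(Z)\,G_J.$$

**Lemma A.4.** *Let $S_n$ be modelled on $S(T)$, and let $\psi\in C_c^\infty(\mathbb R)$. Uniformly over the sets $J$ with $T_J\le C$,*
$$\|\psi_J\|\to\|\psi\|\qquad\text{and}\qquad\langle\psi_J,S_n\psi_J\rangle-\langle\psi,S(T_J)\psi\rangle\to0 .$$

*Proof.* Since $|J|=O(W)$, the mean of $Z$ under $G_J^2$ is $O(1)$. The Berry–Esseen error is $O(n^{-1/2})=o(1/\sigma)$. So $\sqrt{2\pi}\sigma$ times the probability that $Z$ lies in a fixed bounded interval tends to the length of that interval. Consequently
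$$\langle\psi_J,\phi_J\rangle\to\int\bar\psi\phi\qquad\text{for every continuous }\phi.\tag{14}$$

Let $x^i$ be $x$ with the $i$-th coordinate flipped, and let $r_i=G_J(x^i)/(2G_J(x))$. This is a bounded function of $x_i$. For $\phi$ with three bounded derivatives, Taylor's formula gives
$$\begin{aligned}\frac{K(\phi(Z)G_J)}{G_J}&=WT_J\phi(Z)+\sum_ir_i\big(\phi(Z(x))-\phi(Z(x^i))\big)\\&=WT_J\phi(Z)-\frac{\phi'(Z)}W\sum_ir_ia_i(1-2x_i)-\frac{\phi''(Z)}{2W^2}\sum_ir_ia_i^2+O(\|\phi'''\|_\infty).\end{aligned}$$
Under $G_J^2$ the variable $r_i(1-2x_i)$ has mean $0$. The mean of $r_i$ is $1/(2\rho_i)$ for $i\notin J$ and $-1/(2\rho_i)$ for $i\in J$. So the last two sums have means $0$ and $2W^3+O(W)$, and both have variance $O(n)$. It follows that
$$\|(K/W)\phi_J-(T_J\phi-\phi'')_J\|\le C\sigma^{1/2}\frac{\sqrt n}{W^2}\|\phi\|_{C^3}\le CW^{-1/4}\|\phi\|_{C^3}.$$

The heat semigroup does not increase the $C^3$ norm. By Duhamel's formula, for fixed $m>0$,
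$$e^{-mK/W}\phi_J=\big(e^{-m(p^2+T_J)}\phi\big)_J+o(1).$$
Together with (14), this proves the claim for each term of (9), and hence for $S_n$. □

*Proof of Proposition 2.4.* Part (a) is contained in Lemma A.2. For $r,r'>-u_*$ we have
$$\mathcal R(r,r')=\pi\,\mathrm{Ai}(r)\mathrm{Ai}(r')\min\big(h(r),h(r')\big),\qquad h=\mathrm{Bi}/\mathrm{Ai}-\cot\pi\varphi .$$
The function $h$ is increasing and vanishes at $-\Phi^{-1}(\varphi)=t-u$. Where $h\ge0$, the minimum is the covariance of a time-changed Brownian motion. Hence the kernel $\mathcal R(\xi-u+T,\xi'-u+T)$ is positive semidefinite on $\xi,\xi'\ge t-T$. It is negative at $\xi=\xi'$ slightly below $t-T$.

(b) By the above, $S(T)\ge0$ for $T\ge t+\eta$. The operators $S(T)$ with $0\le T\le t+\eta$ are compact and depend continuously on $T$. So for $L$ and $C_1$ large they all satisfy $S(T)\ge-C_11_{[-L,L]}(p)-\frac12$. Choose $\tilde v\in C_c^\infty$ with $0\le\tilde v\le1$ and $\tilde v=1$ on the support of $v$. Since $S(T)=\tilde vS(T)\tilde v$, we get
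$$S(T)\ge-C_1\tilde v\,1_{[-L,L]}(p)\,\tilde v-\tfrac12\qquad(0\le T\le t+\eta).$$

Let $F\ge0$ be continuous, equal to $1$ on $(-\infty,t+2\eta]$ and to $0$ on $[t+3\eta,\infty)$. Choose $q_1,\dots,q_M$ such that every point of $[-L,L]$ is within $\sqrt\eta$ of some $-q_k$. The operators
$$D_n=C_1\sum_{k=1}^M\tilde v(Z)e^{-iq_kZ}F(K/W)e^{iq_kZ}\tilde v(Z)$$
are modelled on $D(T)=C_1\sum_k\tilde vF((p+q_k)^2+T)\tilde v\ge0$. By construction $S(T)+D(T)\ge-\frac12$ for all $T\ge0$.

Lemma A.3 gives $S_n(v)+D_n>-1$ for large $n$. So the number of eigenvalues $\le-1$ of $S_n(v)$ is at most
$$\operatorname{rank}D_n\le M\mathcal N(t+3\eta)\le\mathcal N(t+4\eta),$$
where the last step is (6).

(c) We may assume $t\ge2\eta$, since otherwise there is nothing to prove. Put $T_0=t-\eta$. For $T=T_0$ the kernel above is negative at a point $(\xi_1,\xi_1)$ with $0<\xi_1<\eta$. Let $\psi\ge0$ be smooth, of norm one, and supported close to $\xi_1$. Let $v\in C_c^\infty((0,\infty))$ equal a large constant on the support of $\psi$. By continuity there is $\eta'\in(0,\eta)$ such that $\langle\psi,S(T)\psi\rangle\le-4$ for $T_0-\eta'\le T\le T_0$.

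Let $\mathcal J$ be the family of sets $J$ with $T_0-\eta'<T_J\le T_0$. By (6),
$$|\mathcal J|\ge cW^2\mathcal N(t-2\eta).$$
Let $P$ be the spectral projection of $S_n(v)$ for $(-\infty,-2]$. Since $\|S_n(v)\|\le C$, we have $S_n(v)\ge-2-CP$. Lemma A.4 therefore gives $\|P\psi_J\|^2\ge c$ for all $J\in\mathcal J$. As the $G_J$ are orthonormal,
$$c|\mathcal J|\le\sum_{J\in\mathcal J}\|P\psi_J\|^2\le C\sigma\|P\psi(Z)\|_{HS}^2\le CW^{1/2}\operatorname{rank}P .$$
Hence $\operatorname{rank}P\ge\mathcal N(t-2\eta)$ for large $n$. □

The elementary properties of the Airy functions used in this paper can be found in [7, Chapter 9].
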